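# A Quasi-Polynomial Approximation Scheme for Nearest Neighbor Condensation with Smooth Queries in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest Neighbor (NN) condensation replaces a training set $\mathsf P\subset\mathbb R^d$ of $n$ labeled points by a small subset. Ideally, for a budget $m$, one would keep the $m$ points on which the NN rule is most accurate. Known guarantees instead bound the size of the subset by parameters such as the number of border points, which can be far above the optimum.

We give an approximation scheme for the best trade-off between size and accuracy. Let $d$ be fixed, and let the queries have density at most $\phi$ times the uniform density on a given parallelepiped. Uniform queries in a ball are one example. For every $\mathsf P$, $m$ and $\varepsilon>0$, we find at most $m$ training points whose accuracy is, with high probability, within an additive $\varepsilon$ of the best possible. The running time is $n^{(\phi\log(2m)/\varepsilon)^{O(d)}}$, with no dependence on spread or margin. The main ingredient is a separator theorem for Voronoi diagrams in which separators are measured by volume. In the plane the density assumption can be removed. In $\mathbb R^4$, without it, some constant additive error is NP-hard to achieve.

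**Keywords and phrases** nearest neighbor, condensation, prototype selection, approximation scheme, Voronoi diagram

## 1 Introduction

Let $\mathsf P\subset\mathbb R^d$ consist of $n\ge2$ distinct points, called *sites*, each with a label. The NN rule over a nonempty $\mathsf R\subseteq\mathsf P$ gives a query the label of its closest site in $\mathsf R$, with ties broken by a fixed order on $\mathsf P$. A smaller $\mathsf R$ is cheaper to store and to search, so we would like to know how much accuracy a given size can buy.

Suppose that a query and its correct label are drawn from some distribution. The correct label may be a noisy ground truth, or simply the answer of the NN rule over all of $\mathsf P$. Let $\mathrm{acc}(\mathsf R)$ be the probability that the NN rule over $\mathsf R$ returns this label, and let
$$\mathrm{opt}_m=\max\{\mathrm{acc}(\mathsf R):\ \mathsf R\subseteq\mathsf P,\ 1\le|\mathsf R|\le m\}.$$
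Exhaustive search tries about $n^m$ subsets. We show that, for fixed $d$, fixed additive error and smooth queries, the exponent $m$ can be replaced by a power of $\log m$.

▶ **Definition 1** (Smoothness). A distribution of labeled queries is *$\phi$-smooth* on a parallelepiped $\Omega$ if the query lies in $\Omega$ and has density at most $\phi/\mathrm{vol}(\Omega)$. The labels are unrestricted.

### 1.1 Related work

Hart [13] asked for a smallest *consistent* subset, one that classifies all of $\mathsf P$ correctly. This is NP-hard in the plane [20]. Gottlieb, Kontorovich and Nisnevitch [11] proved strong inapproximability in metric spaces, and gave a size bound in terms of margin and doubling dimension. Biniaz et al. [5] solve the planar problem exactly in $n^{O(\sqrt m)}$ time, where $m$ is the optimum.

Our starting point is the work of Flores-Velazco [9]. It shows that two greedy rules keep $O(k)$ and $O(k\log\Delta)$ points, where $\Delta$ is the spread and $k$ is the number of *border points*, the sites with a Delaunay neighbor of another label. It also evaluates a condensed set on a query drawn uniformly from the minimum enclosing ball of $\mathsf P$. That distribution is $O(1)$-smooth on the circumscribed cube, and it suggested Definition 1. Flores-Velazco and Mount [10] later gave coresets with a guarantee for every query. We know of no earlier approximation scheme for $\mathrm{opt}_m$ in dimension two or more.

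Two older ideas are used below. Guessing a separator of polylogarithmic complexity at each level of a recursion is the method of Adamaszek and Wiese [1], developed further in [12, 16, 19]. Those papers obtain their separators from planar graphs. Our Lemmas 5 and 6 are relatives of the economical cap coverings of Ewald, Larman and Rogers [8] and Bárány and Larman [4], which Arya, da Fonseca and Mount [3] made hierarchical. Covering lemmas for sections of convex functions, under a doubling assumption, are due to Caffarelli and Gutiérrez [7].

### 1.2 Drawbacks of the known guarantees

A bound in terms of $k$ says little about the optimum. Place $n/2$ red sites on one line and their blue mirror images on a parallel line. Every site is a border point, yet a single mirror pair defines the same classifier.

Approaching the optimum is difficult for two reasons. First, adding a site can lower the accuracy, so partial solutions cannot simply be merged. Second, for $d\ge3$ Voronoi cells can be long and thin, and the Delaunay graph can be complete, so it has no small vertex separators. We handle the first difficulty with *guards*, which certify that two partial solutions do not interfere. We handle the second by giving up a set of queries of small volume.

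### 1.3 Contributions

Throughout, $d$ is fixed, hidden constants depend only on $d$, and the model of computation is the real RAM.

- For any $\mathsf P$ and $\phi$-smooth queries, we find at most $m$ sites with accuracy at least $\mathrm{opt}_m-\varepsilon$, with high probability, in time $n^{O((\phi\log(2m)/\varepsilon)^{3d+2})}$ (Theorem 10).
- If the training points are themselves independent and $\phi$-smooth, the same guarantee holds for the training error, for $m\le\varepsilon n/(4\log_2n)$ and adversarial labels (Corollary 11).
- In the plane, no smoothness is needed (Theorem 12). For fixed $\varepsilon$, quasi-polynomial time gives a subset that is no larger than a minimum consistent subset and misclassifies at most $\varepsilon n$ training points.
- In $\mathbb R^4$, with unrestricted queries, some constant additive error is NP-hard to achieve (Theorem 13).

The budget $m$ is never exceeded. We do not obtain polynomial running time or exact consistency.

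## 2 Guarded Subset Selection

For a site $p$, let $f_p(x)=2\langle p,x\rangle-\|p\|^2$. For a set $A$ of sites, let $f_A=\max_{p\in A}f_p$. The functions $f_p$ are affine with distinct gradients, and $p$ is closer to $x$ than $p'$ exactly when $f_p(x)>f_{p'}(x)$. We say that $p$ *beats* $p'$ at $x$ if it is closer, or if it wins the tie. The *winner* of a set at $x$ is the member that beats all the others.

A *split* $(H,G,U_1,\dots,U_s)$ consists of *selected* sites $H\subseteq\mathsf P$, *guards* $G\subseteq\mathsf P$, and $s\ge0$ disjoint regions. Guards serve only for comparison and are not charged to the budget.

A *plan* is a rooted tree with a split at each node and one child for each region of that split. Its *size* is the sum of $|H|$ over its nodes. A query starts at the root and repeatedly moves to the child whose region contains it. If an internal node has no such child, the query is lost.

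▶ **Definition 2** (Valid plan, score). Let $X$ be a finite multiset of labeled queries.

- A plan is *valid* if, whenever $x\in X$ moves from a node $\nu$ to a child, every site selected in the subtree of another child of $\nu$ is beaten at $x$ by a guard of $\nu$.
- A query $x$ that reaches a leaf is *credited* if the sites selected on its path have a winner $p$ at $x$, the label of $p$ is correct, and no guard on the path beats $p$ at $x$.

The *score* of the plan is the number of credited queries in $X$.

Let $\mathcal F$ be a finite family of splits, each with at most $s\ge2$ regions. We assume that $\mathcal F$ contains the empty leaf and that membership in a region is easy to test. Algorithm 1 finds the best valid plans made from $\mathcal F$.

**Algorithm 1:** Best$(X,C,H^*,G^*,j)$

Input: queries $X$, admissible sites $C$, the selected sites $H^*$ and guards $G^*$ of the ancestors, and a depth bound $j$
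Output: for each budget up to $m$, a valid plan of highest score that selects only from $C$

```
1 foreach split (H, G, U_1, ..., U_s) in F with H ⊆ C do
2     if s = 0 then
3         record this leaf, scored using H* ∪ H and G* ∪ G
4     else if j > 0 then
5         foreach i = 1, ..., s do
6             C_i ← sites of C that are beaten by a guard of G at
                    every query of X in the regions other than U_i
7             T_i ← Best(X ∩ U_i, C_i, H* ∪ H, G* ∪ G, j − 1)
8         combine T_1, ..., T_s by knapsack over sizes, add |H|, and record
9 return the best recorded plan for each budget
```

▶ **Lemma 3.** *For $L\ge1$, in time $(s|\mathcal F|)^{O(L)}\cdot\mathrm{poly}(n,|X|)$ one can find at most $m$ sites that correctly classify at least as many queries of $X$ as the score of any valid plan from $\mathcal F$ with size at most $m$ and depth at most $L$.*

**Proof.** Validity at a node says exactly that the subtree of its $i$-th child selects only from the set defined in line 6. Subject to this, the subtrees can be chosen independently, and their sizes and scores add. By induction, Best$(X,\mathsf P,\varnothing,\varnothing,L)$ finds an optimal plan. Each call makes at most $s|\mathcal F|$ recursive calls, which gives the time bound.

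Output all sites selected by this plan, or any one site if there are none. Suppose $x$ is credited through $p$, and let $p'$ be selected off the path of $x$. At the node where the two paths part, some guard beats $p'$ at $x$. This guard does not beat $p$, so $p$ beats $p'$. Hence $p$ is the winner of the whole output at $x$, and $x$ is classified correctly. ◀

## 3 Upper-bounds on the loss of accuracy

We now show that every subset is imitated, outside a small volume, by a shallow plan with simple splits.

An affine change of the query coordinates leaves the $f_p$ affine with distinct gradients, and we use nothing else about them. So assume $\Omega=[-1,1]^d$. Fix $\mathsf R\subseteq\mathsf P$ with $1\le|\mathsf R|\le m$. For $p\in\mathsf R$ and $t\ge0$, define
$$g_p=f_{\mathsf R}-f_p,\qquad S_p(t)=\{x\in\Omega:\ g_p(x)\le t\},\qquad V_p=S_p(0).$$
The function $g_p$ is convex and nonnegative on $\mathbb R^d$. Its zero set is the Voronoi cell of $p$, and its other level sets have volume zero because the gradients are distinct. We call $S_p(t)$ a *section*. Its *height* is $t-\min_\Omega g_p$.

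### 3.1 Sections and boxes

The *core* of a convex body $K$ with centroid $c$ is $c+\frac12(K-c)$. We use three standard facts.

**(F1)** $K-K\subseteq(d+1)(K-c)$; see [6]. Hence $\mathrm{vol}(K-K)=O(\mathrm{vol}\,K)$, and $x+\frac1{2(d+1)}(K-K)\subseteq K$ for every $x$ in the core.

**(F2)** If $K\subseteq K'$ are convex bodies and $\mathrm{vol}\,K'\le\lambda\,\mathrm{vol}\,K$, then $K'-K'\subseteq O(\lambda)(K-K)$. Indeed, take a largest simplex in $K$. Its volume is at least a constant times $\mathrm{vol}\,K$. The barycentric coordinates of a point of $K'$ are ratios of simplex volumes, so they are $O(\lambda)$ in absolute value.

**(F3)** For convex $K$, the points of $[-1,1]^d$ within distance $\gamma$ of $\partial K$ have volume $O(\gamma)$. Indeed, the inner and outer parallel sets of $K$ are convex, so each has boundary area $O(1)$ inside the cube.

We approximate sections by a discrete family of shapes. A *box* is a set $a+T[-1,1]^d$ with the following properties:

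- $T$ is lower triangular, and its diagonal entries $w_1,\dots,w_d$ are integer powers of two;
- $a_i$ and all entries in row $i$ of $T$ are integer multiples of $w_i/d$.

Thus $\Omega$ is a box, and the volume of every box is a power of two.

▶ **Lemma 4.**
*(a) Every convex body $K$ lies in a box of volume $O(\mathrm{vol}\,K)$.*
*(b) Let $U=a'+T'[-1,1]^d$, where $T'$ is lower triangular with positive diagonal, and let $\lambda\ge2$. Then $U$ contains at most $\lambda^{O(1)}$ boxes of volume at least $\mathrm{vol}(U)/\lambda$.*

**Proof.** (a) By John's theorem and Cholesky factorization, $K\subseteq a'+T'[-1,1]^d$ for some $T'$ as in (b) with $\det T'=O(\mathrm{vol}\,K)$. Write $x=a'+T'\xi$ with $\xi\in[-1,1]^d$. We choose the rows of $(a,T)$ in order, so that $y=T^{-1}(x-a)$ lies in $[-1,1]^d$.

After $i-1$ rows, $\xi_1,\dots,\xi_{i-1}$ are affine functions of $y_1,\dots,y_{i-1}$. Therefore
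$$x_i=\alpha_0+\sum_{j<i}\alpha_jy_j+T'_{ii}\xi_i$$
for some reals $\alpha_j$. Let $w_i$ be the power of two in $[2T'_{ii},4T'_{ii})$. Round $\alpha_0,\dots,\alpha_{i-1}$ to the nearest multiples of $w_i/d$ to obtain $a_i,T_{i1},\dots,T_{i,i-1}$. Then $w_i|y_i|\le i\,w_i/(2d)+T'_{ii}\le w_i$. Finally, $\det T\le4^d\det T'$.

(b) If a box lies in $U$, all entries of $N=T'^{-1}(a-a',\,T)$ lie in $[-1,1]$. In particular the ratios $w_i/T'_{ii}$ are at most $1$. Their product is at least $1/\lambda$, so each is at least $1/\lambda$. This leaves $O(\log\lambda)$ choices for $w_i$.

The first $i-1$ rows of $(a,T)$ determine those of $N$. Given them, each entry in row $i$ of $(a,T)$ is confined to an interval of length $2T'_{ii}\le2\lambda w_i$, and so has at most $2d\lambda+1$ possible values. ◀

The next lemma is the reason that Voronoi cells are better behaved than arbitrary convex sets: a section cannot cut across the core of a lower one without being as wide in every direction.

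▶ **Lemma 5.** *Let $S$ and $S'$ be sections of positive volume with heights $h\ge h'$. If $S$ meets the core of $S'$, then $S'-S'\subseteq8(d+1)(S-S)$.*

**Proof.** Write $S=S_p(t)$ and $u=t-g_p$, and define $u'$ likewise for $S'$. These functions are concave, their maxima on $\Omega$ are $h$ and $h'$, and $u-u'$ is affine.

Let $x\in S$ lie in the core of $S'$, and let $z\in\frac1{2(d+1)}(S'-S')$. By (F1), $x\pm z\in S'$. Hence
$$u(x+z)+u(x-z)-2u(x)=u'(x+z)+u'(x-z)-2u'(x)\ge-2h.$$
Since $u(x)\ge0$ and $u(x-z)\le h$, we get $u(x+z)\ge-3h$.

Let $o\in\Omega$ satisfy $u(o)=h$. By concavity, both $\frac34o+\frac14(x+z)$ and $\frac34o+\frac14x$ lie in $S$. Therefore $z\in4(S-S)$. ◀

Let $M\ge1$ be a constant depending only on $d$, to be fixed in Lemma 7. A box $B$ *holds* a site $p\in\mathsf R$ if some section $S_p(t)\subseteq B$ has volume at least $\mathrm{vol}(B)/M$. In that case $V_p\subseteq B$. A box is *tight* if it holds some site. By (F2), all tight boxes lie in a fixed cube $[-c_0,c_0]^d$ with $c_0=O(1)$.

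▶ **Lemma 6** (Packing). *For every $v>0$, the tight boxes of volume $v$ have total volume $O(1)$.*

**Proof.** By Lemma 4(b) there are finitely many such boxes. For each of them, choose a section $S_B\subseteq B$ of volume at least $v/M$.

Fix $x\in\Omega$ and consider the boxes whose chosen section has $x$ in its core. Let $B$ be the one with the highest section. For any other such box $B'$, (F2) and Lemma 5 give
$$B'-B'\subseteq O(1)(S_{B'}-S_{B'})\subseteq O(1)(S_B-S_B)\subseteq O(1)(B-B).$$
As $x\in B'$, the box $B'$ lies in $x+O(1)(B-B)$. By Lemma 4(b), there are only $O(1)$ such boxes.

So the cores cover each point of $\Omega$ only $O(1)$ times. Each core has volume at least $v/(2^dM)$, and the claim follows. ◀

### 3.2 Splitting a box

Fix a tight box $B$, and use coordinates in which $B=[-1,1]^d$. Let $\delta\in(0,1)$ be the reciprocal of an integer. Put $\gamma=\delta^2$ and $\theta=1/(4M)$.

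Divide $B$ into $b^d$ equal cubes, and let $Y$ contain one point from each. For a sufficiently large constant $b$, every convex $K\subseteq B$ satisfies
$$\mathrm{vol}\,K\le\mathrm{vol}\,\mathrm{conv}(Y\cap K)+\theta\,\mathrm{vol}\,B.\tag{1}$$
To see this, suppose $x+[-4/b,4/b]^d\subseteq K$. Then each orthant at $x$ contains a point of $Y\cap K$, so $x\in\mathrm{conv}(Y\cap K)$. By (F3), the other points of $K$ have volume $O(1/b)$.

A site $p$ held by $B$ is *heavy* if $\mathrm{vol}\,V_p\ge\delta\,\mathrm{vol}\,B$, and *light* otherwise. There are at most $1/\delta$ heavy sites. A light site is *stable* if the intervals
$$g_p\big(y+[-\gamma,\gamma]^d\big),\qquad y\in Y\cap\Omega,$$
are pairwise disjoint.

A stable site orders $Y\cap\Omega$ by increasing $g_p$. Let $A_\tau$ be the set of stable sites that give the order $\tau$. The *groups* of $B$ are the nonempty sets $A_\tau$, of which there are $O(1)$, and the singletons of the heavy sites.

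The order $\tau$ does two jobs. It confines its group to a smaller box, and it separates its group from the others.

▶ **Lemma 7.** *For each nonempty $A_\tau$, some box $B_\tau$ holds all sites of $A_\tau$ and satisfies $\theta\,\mathrm{vol}\,B\le\mathrm{vol}\,B_\tau\le\frac12\mathrm{vol}\,B$.*

**Proof.** Let $p\in A_\tau$. Some section $S_p(t_0)\subseteq B$ has volume at least $4\theta\,\mathrm{vol}\,B$. Its points of $Y$ form a prefix of $\tau$, and by (1) their hull has volume at least $3\theta\,\mathrm{vol}\,B$.

Take the shortest prefix of $\tau$ whose hull $I$ has volume at least $\theta\,\mathrm{vol}\,B$, and let $y$ be its last point. Both $I$ and $y$ depend only on $\tau$. Put $t=g_p(y)$. The prefix has at least two points, with distinct values of $g_p$, so $0<t\le t_0$.

Apply (1) to $\{x\in\Omega:g_p(x)<t\}$. Its points of $Y$ form a shorter prefix, and the level set $\{g_p=t\}$ has volume zero. Hence
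$$I\subseteq S_p(t),\qquad \mathrm{vol}\,S_p(t)\le2\theta\,\mathrm{vol}\,B\le2\,\mathrm{vol}\,I.$$
By (F2), $S_p(t)\subseteq y+c_1(I-I)$, where $c_1$ depends only on $d$. By (F1) and Lemma 4(a), the latter set lies in a box $B_\tau$ of volume at most $M\,\mathrm{vol}\,I$. This defines $M$, and its value does not involve $\theta$ or $b$.

The box $B_\tau$ does not depend on $p$, and it holds $p$. Its volume lies between $\theta\,\mathrm{vol}\,B$ and $2\theta M\,\mathrm{vol}\,B=\frac12\mathrm{vol}\,B$. ◀

▶ **Theorem 8** (Separation by volume). *One can choose $Y$, a set $Z_B\subseteq B$ of volume $O(\delta\,\mathrm{vol}\,B)$, a set $G_B\subseteq\mathsf R$ of $O(\delta^{-3d-1})$ guards, and disjoint regions $U_A$, one for each group $A$, so that:*

1. *Each region is a union of* tiles, *the open cubes of the grid of side $\delta^3$ in $B$.*
2. *At every point of $U_A$, every site of every other group is beaten by a guard.*
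3. *If $x\in\Omega\setminus Z_B$ and the winner $p$ of $\mathsf R$ at $x$ is held by $B$, then $p$ belongs to a group $A$, and $x\in U_A$.*

**Proof.** *Choice of $Y$.* Pick each point of $Y$ uniformly from its cube, independently. Let $p$ be light. The function $t\mapsto\mathrm{vol}(S_p(t)\cap B)$ is continuous on $[0,\infty)$ and starts below $\delta\,\mathrm{vol}\,B$. So at most $1/\delta$ thresholds $t_1<t_2<\cdots$ divide the values of $g_p$ into intervals whose preimages in $B\cap\Omega$ each have volume at most $\delta\,\mathrm{vol}\,B$.

The site $p$ is stable unless one of two events occurs:

- Two points of $Y\cap\Omega$ have values in the same interval. This has probability $O(\delta)$.
- Some cube $y+[-\gamma,\gamma]^d$ meets the boundary of some $\{g_p\le t_i\}$. By (F3), this has probability $O(\gamma/\delta)=O(\delta)$.

The sets $V_p$ of the sites held by $B$ lie in $B$ and have disjoint interiors. We can therefore fix $Y$ so that those of the unstable light sites have total volume $O(\delta\,\mathrm{vol}\,B)$. Put these sets in $Z_B$, together with all tile boundaries.

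*Heavy sites.* Add to $Z_B$ every tile whose closure meets the boundary of the Voronoi cell of a heavy site. By (F3), this adds volume $O(\delta^2\,\mathrm{vol}\,B)$.

If a remaining tile lies in the interior of the cell of a heavy site $r$, give it to $\{r\}$ and make $r$ a guard. On this tile $r$ beats all other sites of $\mathsf R$.

Call the other remaining tiles *free*. The closure of a free tile $Q$ misses the cell $\bigcap_{p\in\mathsf R}\{f_r\ge f_p\}$ of each heavy site $r$. By Helly's theorem, there are at most $d+1$ sites of $\mathsf R$ such that, at every point of $Q$, one of them beats $r$. Make these sites guards, for every $Q$ and $r$.

*Two different orders.* Let $A_\tau$ and $A_{\tau'}$ be distinct groups. Some $y$ precedes some $y'$ in $\tau$ and follows it in $\tau'$. Let $p\in A_\tau$, $p'\in A_{\tau'}$ and $e\in[-\gamma,\gamma]^d$. Stability gives
$$g_p(y+e)<g_p(y'),\qquad g_{p'}(y')<g_{p'}(y+e).$$
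When we add these inequalities, $f_{\mathsf R}$ cancels, leaving $(f_p-f_{p'})(y+e)>(f_p-f_{p'})(y')$. Put $w=w_{\tau\tau'}=y-y'$. Then
$$f_p-f_{p'}\ \text{ strictly increases along every vector of }\ w+[-\gamma,\gamma]^d.\tag{2}$$
The same holds for $\psi_{\tau\tau'}=f_{A_\tau}-f_{A_{\tau'}}$. To check this on a segment, apply (2) to a site $p$ that attains $f_{A_\tau}$ at its start and a site $p'$ that attains $f_{A_{\tau'}}$ at its end.

*Free tiles.* Let $Q$ be a free tile with center $c$. Give $Q$ to $A_\tau$ if
$$\psi_{\tau\tau'}(c-\delta w_{\tau\tau'})\ge0\quad\text{for all other groups }A_{\tau'}.$$
In that case, for each $\tau'$, add as a guard a site $p\in A_\tau$ that attains $f_{A_\tau}$ at $z=c-\delta w_{\tau\tau'}$.

For $x\in Q$ we have $x-z\in\delta(w_{\tau\tau'}+[-\gamma,\gamma]^d)$. By (2), $f_p(x)>f_{p'}(x)$ for all $p'\in A_{\tau'}$. In particular, no tile is given to two groups. This proves statements 1 and 2. There are $O(\delta^{-3d})$ tiles, and each contributes $O(1/\delta)$ guards.

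*The lost queries.* Finally, for each ordered pair $\tau\ne\tau'$, add to $Z_B$ the set
$$\{x\in B:\ \psi_{\tau\tau'}(x)\ge0>\psi_{\tau\tau'}(x-2\delta w_{\tau\tau'})\}.$$
By monotonicity, this set meets each line parallel to $w_{\tau\tau'}$ in length at most $2\delta\|w_{\tau\tau'}\|$. So its volume is $O(\delta\,\mathrm{vol}\,B)$.

Let $x$ and $p$ be as in statement 3. Then $x\in V_p\subseteq B$, so $p$ is heavy or stable. If $p$ is heavy, the tile of $x$ lies inside its cell and was given to $\{p\}$.

If $p\in A_\tau$, the tile of $x$ is free, and $\psi_{\tau\tau'}(x)\ge0$ for all $\tau'$. Since $x\notin Z_B$, also $\psi_{\tau\tau'}(x-2\delta w_{\tau\tau'})\ge0$. The step from this point to $c-\delta w_{\tau\tau'}$ lies in $\delta(w_{\tau\tau'}+[-\gamma,\gamma]^d)$. Hence $\psi_{\tau\tau'}(c-\delta w_{\tau\tau'})\ge0$, and the tile was given to $A_\tau$. ◀

### 3.3 The approximation scheme

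We return to the original coordinates. Let $\mathcal F_\delta$ contain the leaves that have no guards and select at most one site. Let it also contain every split with $H=\varnothing$ that is described by:

- a box in $[-c_0,c_0]^d$ of volume at least $\theta/m$;
- an assignment of some of its tiles to $O(1/\delta)$ regions;
- $O(\delta^{-3d-1})$ guards from $\mathsf P$.

This family does not depend on $\mathsf R$. The proof of Lemma 4(b) enumerates the $m^{O(1)}$ boxes, so $|\mathcal F_\delta|=n^{O(\delta^{-3d-1})}$.

▶ **Lemma 9.** *There are a plan from $\mathcal F_\delta$, of size at most $m$ and depth $O(\log 2m)$, and a set $Z$ of volume $O(\delta\log2m)$, both depending only on the positions of the sites of $\mathsf R$, with the following property. For every $X\subset\Omega$, the plan is valid and credits every query outside $Z$ that $\mathsf R$ classifies correctly.*

**Proof.** Let $R_0$ be the set of sites with $\mathrm{vol}\,V_p\ge\delta/m$. The sets $V_p$ of the other sites have total volume at most $\delta$; put them in $Z$.

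Apply Theorem 8 once to every tight box. We build the plan from pairs $(B,W)$, where $B$ holds all sites of $W$. The root is $(\Omega,R_0)$. The node $(B,W)$ has guards $G_B$, and one child with region $U_A$ for each group $A$ that meets $W$:

- if $A=\{r\}$ with $r$ heavy, the child is a leaf that selects $r$;
- if $A=A_\tau$, the child is $(B_\tau,W\cap A_\tau)$.

A node without children is an empty leaf. Each site is selected at most once, and validity is statement 2 of Theorem 8.

A site of $R_0$ can be light in $B$ only if $\mathrm{vol}\,B>1/m$. By Lemma 7, all boxes used have volume in $[\theta/m,2^d]$, and the volume at least halves at each step. This bounds the depth.

Add to $Z$ the set $Z_B$ of every box used. A box may appear at many nodes, but $Z_B$ is the same each time, so it is paid for once. There are $O(\log2m)$ possible volumes, so Lemma 6 gives $\mathrm{vol}\,Z=O(\delta\log2m)$.

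Let $x\in\Omega\setminus Z$ have winner $p$ in $\mathsf R$. By statement 3 of Theorem 8, $x$ moves at every node to the child that receives $p$. It therefore reaches the leaf that selects $p$. All guards belong to $\mathsf R$, so none beats $p$ at $x$. ◀

▶ **Theorem 10** (Main theorem). *Fix $d$. Suppose we are given $n$ labeled sites in $\mathbb R^d$, a budget $1\le m\le n$, numbers $\varepsilon\in(0,1)$ and $\phi\ge1$, a parallelepiped, and independent samples from a distribution of labeled queries that is $\phi$-smooth on it. With $O(m\log n/\varepsilon^2)$ samples and in time*
$$n^{O\left((\phi\log(2m)/\varepsilon)^{3d+2}\right)},$$
*one can compute at most $m$ sites whose accuracy is at least $\mathrm{opt}_m-\varepsilon$ with probability at least $1-1/n$.*

**Proof.** Let $\mathsf R$ attain $\mathrm{opt}_m$. Choose $\delta=\Theta(\varepsilon/(\phi\log2m))$ so that the set $Z$ of Lemma 9 has probability at most $\varepsilon/4$.

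Let $X$ be the sample. There are at most $n^m$ nonempty subsets with at most $m$ sites. By Hoeffding's inequality, with probability at least $1-1/n$, the sample estimates all their accuracies, and the probability of $Z$, to within $\varepsilon/4$.

In that case the plan of Lemma 9 has score at least $(\mathrm{opt}_m-3\varepsilon/4)|X|$. Lemma 3 returns at most $m$ sites that classify at least this many samples correctly, so their accuracy is at least $\mathrm{opt}_m-\varepsilon$. The running time is $n^{O(\delta^{-3d-1}\log2m)}$. ◀

The same plans control the training error, which is the quantity in Hart's problem.

▶ **Corollary 11.** *Let the $n$ training points be drawn independently from $\phi$-smooth distributions on a given parallelepiped, and then labeled arbitrarily. Let $1\le m\le\varepsilon n/(4\log_2n)$. Within the time of Theorem 10, and with probability at least $1-2^{-\varepsilon n/4}$, one finds at most $m$ sites that misclassify at most $\varepsilon n$ more training points than the best subset of at most $m$ sites.*

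**Proof.** Take $X=\mathsf P$, and choose $\delta$ so that the set $Z$ of Lemma 9 always has probability at most $\varepsilon/12$.

Fix at most $m$ indices and condition on the positions of those sites. This determines $Z$. The other sites fall in $Z$ independently, so by the Chernoff bound at least $\varepsilon n/2$ of them do so with probability at most $2^{-\varepsilon n/2}$. There are at most $n^m\le2^{\varepsilon n/4}$ index sets.

Hence, with the stated probability, the set $Z$ of every subset contains at most $\varepsilon n/2+m\le\varepsilon n$ training points. Apply Lemmas 9 and 3 to the best subset. ◀

## 4 The importance of smooth queries

Whether smoothness is needed depends on the dimension. In the plane, Theorem 8 can be replaced by the sampling and planar separator argument of [1, 12, 16, 19].

▶ **Theorem 12.** *Let $\mathsf P\subset\mathbb R^2$, let $\varepsilon\in(0,1)$, and let $X$ be any finite multiset of labeled queries. In time $n^{O((\log(2m/\varepsilon)/\varepsilon)^4)}|X|^{O(1)}$, one can find at most $m$ sites that misclassify at most $\varepsilon|X|$ more queries than the best subset of at most $m$ sites.*

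**Proof.** Add tiny constants to the $f_p$ so that they have no ties on $X$ and respect the tie-breaking order. Let $\Sigma$ be a square with $X$ in its interior.

For nonempty $G\subseteq\mathsf P$, the pieces on which $f_G$ is affine divide $\Sigma$ into convex polygons. Triangulate them by a fixed rule into $O(|G|)$ triangles, and assign each point of $\Sigma$ to one triangle containing it. Besides the empty leaf, our splits consist of a set $H=G$ of at most $\rho$ sites and a partition of its triangles into three regions. There are $n^{O(\rho)}$ such splits.

Let $\mathsf R$ be optimal, and let $\mu(p)$ be the fraction of queries at which $p$ is its winner. Each node of our plan has a set $W$ of sites, starting with $W=\{p\in\mathsf R:\mu(p)>0\}$. If $\mu(W)\le\varepsilon/(2m)$, the node is an empty leaf and the sites of $W$ are *dropped*.

Otherwise, let $G\subseteq W$ meet every set $\{p\in W:f_p(x)>t\}$ of weight more than $\eta\mu(W)$, where $\eta$ is fixed below. These are halfspace ranges, so the $\varepsilon$-net theorem [14] gives such a set of size at most $\rho=O(\eta^{-1}\log\eta^{-1})$.

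For $p\in W\setminus G$, let $K_p=\{x\in\operatorname{int}\Sigma:f_p(x)>f_G(x)\}$. This set is open and convex, and contains all queries won by $p$. If it meets a triangle, then $f_p>f_G$ at a vertex of that triangle. So the sites whose sets $K_p$ meet a given triangle have weight at most $3\eta\mu(W)$.

Place the weight of each $p$ on one triangle met by $K_p$. Apply the planar separator theorem [15] to the adjacency graph of the triangles. It partitions them into $T_0,T_1,T_2$, where $|T_0|=O(\sqrt\rho)$, no triangle of $T_1$ is adjacent to one of $T_2$, and each of $T_1,T_2$ has weight at most $\frac23\mu(W)$.

Drop the sites for which $K_p$ meets a triangle of $T_0$. Each other $K_p$ meets a connected set of triangles, which lies in $T_1$ or in $T_2$. This defines $W_1$ and $W_2$; let $W_0=\varnothing$. Select $G$, use it as the guard set, and give the $i$-th child the region of $T_i$ and the set $W_i$.

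The plan is valid, because a site of $W_i$ is beaten by a guard at all queries in the other two regions. It selects each site at most once. If the winner $p$ of a query is never dropped, the query follows $p$ to the node that selects it and then continues to a leaf. It is credited there if the label of $p$ is correct.

The depth is $L=O(\log(2m/\varepsilon))$. The sets $W$ at the leaves are disjoint, so at most $m$ of them are nonempty, and they drop weight at most $\varepsilon/2$. The separators drop weight $O(L\eta\sqrt\rho)$. This is at most $\varepsilon/2$ when $\eta=c(\varepsilon/L)^{5/2}$ for a small constant $c$, and then $\rho=O((L/\varepsilon)^3)$. Lemma 3 completes the proof. ◀

Taking $X=\mathsf P$ and trying $m=1,2,\dots$ gives a subset that has at most $\varepsilon n$ training errors and is no larger than a minimum consistent subset.

In four dimensions, a scheme like that of Theorem 12 would solve every problem in NP in quasi-polynomial time.

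▶ **Theorem 13.** *There is an $\varepsilon_0>0$ such that, for two labels in $\mathbb R^4$ and a finitely supported query distribution, it is NP-hard to distinguish $\mathrm{opt}_m=1$ from $\mathrm{opt}_m\le1-\varepsilon_0$. This holds even when the correct labels are those of the NN rule over $\mathsf P$.*

**Proof.** For some $c\in(0,1)$, it is NP-hard to distinguish bounded-degree graphs $(V,E)$ that have a vertex cover of a given size $\kappa$ from those in which every vertex cover has at least $\kappa+c|E|$ vertices [2, 17]; see also [18]. In the second case, any $\kappa$ vertices leave at least $c|E|$ edges uncovered.

Let $V=\{1,\dots,N\}$ and $u_t=(t,t^2,t^3,t^4)$. Put a blue site at the origin, and a red site at $p_t=u_t/\|u_t\|^2$ for each $t\in V$. A point $x$ is closer to $p_t$ than to the origin exactly when $2\langle x,u_t\rangle>1$.

For an edge $e=ij$, write $(t-i)^2(t-j)^2=i^2j^2-\langle z_e,u_t\rangle$, and put $x_e=z_e/(2i^2j^2-1)$. The polynomial vanishes at $i$ and $j$ and is at least $1$ at all other integers. So $x_e$ is closer to $p_i$ and $p_j$ than to the origin, and closer to the origin than to any other red site.

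Let the query be the origin with probability $1/2$, and each $x_e$ with probability $1/(2|E|)$. Set $m=\kappa+1$. A subset without the blue site has accuracy $1/2$. A subset with it is wrong exactly on the edges that its red sites leave uncovered. The claim follows with $\varepsilon_0=c/2$. ◀

Two questions remain open: whether Theorem 10 can be achieved in polynomial time for fixed $\varepsilon$ and $\phi$, and whether smoothness is needed in $\mathbb R^3$.
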